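\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{\bfseries A Short Average Case Analysis for the\\ Gaussian Power-Flow Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operating points of an electric power network can be described as the common points of a family of ellipsoids. Erg\"ur, Lindberg and Miller studied a Gaussian model of this problem, with $n$ ellipsoids in $\R^n$, and stated that the average number of real solutions has order $n^{-1/2}2^{n/2}$. We give a short derivation of the exact average. The solutions are the points where one random linear subspace meets a fixed product of spheres, so their expected number is a ratio of two volumes. This ratio is asymptotic to $\sqrt2\,e^{1/12}\,2^{n/2}$. In particular, the factor $n^{-1/2}$ in the original statement is an error, which we locate. The proof uses only the change of variables formula, the volume of a sphere and Stirling's formula.
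\end{abstract}

\section{Introduction}

\subsection{Power Flow Networks and Their Gaussian Model}

The steady states of a power grid are the real solutions of its power flow equations, and stability studies often need many of these solutions. In rectangular coordinates the equations are quadratic, and suitable linear combinations of them define ellipsoids centered at the origin \cite{LW}. This leads to systems of the form
\begin{equation}\label{system}
\norm{A_1x}^2=\norm{A_2x}^2=\cdots=\norm{A_nx}^2=1,\qquad x\in\R^n,
\end{equation}
where the $A_i$ are real $n\times n$ matrices. Erg\"ur, Lindberg and Miller \cite{ELM} train reinforcement learning agents to find such systems with many real solutions. As a baseline they use the \emph{Gaussian model}, in which all entries of $A_1,\ldots,A_n$ are independent $\mathcal N(0,\sigma^2)$ variables.

\subsection{Problem Statement and Related Challenges}

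The problem is to find the expected number $E_n$ of real solutions of \eqref{system} in the Gaussian model. The main theorem of \cite{ELM}, Theorem 2.2 there, gives the answer $c_1n^{-1/2}2^{n/2}$, derived as an asymptotic estimate. Two issues arise.
\begin{enumerate}
\item The functions $\norm{A_ix}^2$ are not Gaussian. The derivation in \cite{ELM} therefore uses a Kac--Rice formula for functions of Gaussian fields \cite[Theorem 6.7]{AW}. This brings in regularity hypotheses, a chi-square density, the conditional law of a Jacobian, the mean of a random determinant and a radial integral.
\item The statement is false as printed: $E_n$ has order $2^{n/2}$. The theorem we prove is the corrected one, for the same model and with no added hypothesis.
\end{enumerate}

\subsection{Contributions}

\begin{itemize}
\item We observe that stacking the $A_i$ into one matrix turns \eqref{system} into the intersection of a random subspace with $(S^{n-1})^n$. Symmetry then gives $E_n$ by comparison with a system that has exactly two solutions. No integral or determinant has to be evaluated.
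\item We obtain $E_n$ exactly for every $n$, and deduce $E_n=\sqrt2\,e^{1/12}\,2^{n/2}(1+O(1/n))$. This is Theorem \ref{main}.
\item We trace the discrepancy with \cite{ELM} to two misquoted formulas. Once they are corrected, the computation there agrees exactly with ours.
\end{itemize}

\subsection{Related Work}

The only earlier computation of $E_n$ that we know of is in \cite{ELM}. The tools used here are classical, and what we add is the reduction to a product of spheres.

\subsubsection{Average Real Root Counts}

Shub and Smale \cite{SS} showed that, for their invariant Gaussian ensemble, the expected number of real roots is the square root of the B\'ezout number. For $n$ quadrics this is $2^{n/2}$. Their theorem does not cover \eqref{system}, whose coefficients are quadratic in the Gaussian variables. Theorem \ref{main} shows that the same law holds here up to a factor tending to $\sqrt2\,e^{1/12}\approx1.537$.

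\subsubsection{Root Counting via Integral Geometry}

Edelman and Kostlan \cite{EK} systematically expressed expected root counts as volumes. Closest in spirit to our reduction is the work of Edelman, Kostlan and Shub \cite{EKS}, which relates the real eigenvalues of a Gaussian matrix pencil to the volume of the singular matrices of norm one. Intersections of a product of circles with random Lagrangian subspaces are counted by a Crofton formula in \cite[Section 2.4]{DE}.

Proposition \ref{crofton} below is the spherical Crofton formula, stated for Gaussian matrices; see \cite[Section 4.5]{EK} or \cite[Proposition 2.1]{BET}. We prove it in full, so that the whole argument can be checked here. The plan of that proof is Barbier's solution of Buffon's needle problem \cite{Barbier}: show that the mean is proportional to volume, then read off the constant from a round example. Solving for parameters that enter linearly is also a known device, used for instance in \cite{FS}.

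\section{Average Case Analysis}

We write $S^k$ for the unit sphere in $\R^{k+1}$ and $\abs{M}$ for the volume of a manifold $M$ in its own dimension. Thus
\begin{equation}\label{sphere}
\abs{S^k}=\frac{2\pi^{(k+1)/2}}{\Gamma\left(\frac{k+1}{2}\right)}.
\end{equation}
We use the change of variables formula with multiplicities, also called the area formula (\cite[Theorem 3.2.5]{Federer}, applied in charts). If $X$ is a Riemannian manifold of dimension $D$, the map $\Phi:X\to\R^D$ is smooth, and $\varphi:\R^D\to[0,\infty)$ is Borel, then
\begin{equation}\label{area}
\int_{\R^D}\#\Phi^{-1}(a)\,\varphi(a)\,da=\int_X\abs{\det\Phi'(p)}\,\varphi(\Phi(p))\,dp .
\end{equation}
Here $\Phi$ may have critical points, and both sides may be infinite. Recall also that such a map sends null sets to null sets.

\begin{prop}[Crofton's formula]\label{crofton}
Let $n\ge2$ and $d\ge0$, and let $A$ be a $(d+n)\times n$ matrix with independent $\mathcal N(0,1)$ entries. Let $M$ be a compact smooth $d$-dimensional submanifold of the sphere $rS^{d+n-1}$, where $r>0$. Then $N(M):=\#\{x\in\R^n: Ax\in M\}$ satisfies\footnote{Each event $\{N(M)\ge k\}$ is the projection of a $\sigma$-compact set, so $N(M)$ is measurable.}
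\[
\E\,N(M)=\frac{2\,\abs{M}}{r^d\,\abs{S^d}} .
\]
\end{prop}

\begin{proof}
\emph{Step 1: solve for the first column.}
Write $A=[\,a\ \ B\,]$, where $a$ is the first column, and $x=(x_1,x')$. If $x_1\neq0$, then $Ax=y$ is equivalent to $a=ty+Bs$ with $t=1/x_1$ and $s=-x'/x_1$. So the solutions with $x_1\ne0$ correspond bijectively to the preimages of $a$ under
\[
\Phi_B:M\times(\R\setminus\{0\})\times\R^{n-1}\to\R^{d+n},\qquad \Phi_B(y,t,s)=ty+Bs .
\]
Almost surely these are all the solutions. Indeed, a solution with $x_1\neq0$ and some $x_j=0$ puts $a$ in the image of the null set on which a coordinate of $s$ vanishes. For each $B$ this has probability zero. Permuting the columns of $A$, we see that almost surely no solution has both a nonzero and a zero coordinate, and $x=0$ is never a solution.

\emph{Step 2: the mean is proportional to the volume.}
Let $\varphi$ be the standard Gaussian density on $\R^{d+n}$. For $y\in M$, let the columns of $T=T(y)$ be any orthonormal basis of the tangent space of $M$ at $y$. The derivative of $\Phi_B$ has matrix $[\,tT\ \ y\ \ B\,]$. By \eqref{area} and Tonelli's theorem, $\E\,N(M)=\int_M\kappa(y,T)\,dy$, where
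\[
\kappa(y,T)=\E_B\int_{\R\times\R^{n-1}}\abs[\big]{\det[\,tT\ \ y\ \ B\,]}\;\varphi(ty+Bs)\,dt\,ds .
\]
For an orthogonal matrix $U$, replacing $(y,T,B)$ by $(Uy,UT,UB)$ changes neither the integrand nor the law of $B$. Hence $\kappa(Uy,UT)=\kappa(y,T)$. Since $M$ lies on the sphere, $[\,T\ \ y/r\,]$ has orthonormal columns, and any two such matrices are related by some $U$. So $\kappa$ is a constant in $[0,\infty]$ that depends only on $d,n,r$, and
\[
\E\,N(M)=\kappa\,\abs{M}\qquad\text{for every } M .
\]

\emph{Step 3: find the constant.}
Take $M_0=rS^d\times\{0\}\subset\R^{d+1}\times\R^{n-1}$. The condition $Ax\in M_0$ says that the last $n-1$ rows of $A$ annihilate $x$ and that $\norm{Ax}=r$. Almost surely these rows cut out a line and $A$ is injective, so there are exactly two solutions. Therefore $\kappa\,r^d\abs{S^d}=2$.
\end{proof}

The average root count now follows from one choice of $M$.

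\begin{thm}\label{main}
Let $A_1,\ldots,A_n$ be $n\times n$ matrices whose entries are all independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$, and put $d=n(n-1)$. The expected number of real solutions of \eqref{system} is
\begin{equation}\label{exact}
E_n=\frac{2\,\abs{S^{n-1}}^n}{n^{d/2}\,\abs{S^d}}
=\frac{2^n\,\pi^{(n-1)/2}\;\Gamma\left(\frac{n^2-n+1}{2}\right)}{n^{n(n-1)/2}\;\Gamma\left(\frac n2\right)^n}.
\end{equation}
As $n\to\infty$,
\begin{equation}\label{asymptotic}
E_n=\sqrt2\,e^{1/12}\,2^{n/2}\,\bigl(1+O(1/n)\bigr).
\end{equation}
\end{thm}

\begin{proof}
For $n=1$ there are two solutions, as \eqref{exact} asserts, so let $n\geq2$. Rescaling $x$, we may assume $\sigma=1$. Stack $A_1,\ldots,A_n$ into one $n^2\times n$ matrix $A$. Then \eqref{system} says that
\[
Ax\in M:=S^{n-1}\times\cdots\times S^{n-1}\subset\R^{n^2}=\R^{d+n}.
\]
This manifold has dimension $d$ and volume $\abs{S^{n-1}}^n$, and it lies on the sphere of radius $\sqrt n$. Proposition \ref{crofton} and \eqref{sphere} give \eqref{exact}.

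For the asymptotics, put $z=(k+1)/2$ in Stirling's formula
\[
\ln\Gamma(z)=\left(z-\tfrac12\right)\ln z-z+\tfrac12\ln(2\pi)+\tfrac1{12z}+O(z^{-3}).
\]
Since $\frac k2\ln(1+\frac1k)=\frac12-\frac1{4k}+O(k^{-2})$, formula \eqref{sphere} becomes
\[
\abs{S^k}=\sqrt2\left(\frac{2\pi e}{k}\right)^{k/2}e^{\frac1{12k}+O(k^{-2})}.
\]
Taking $k=n-1$ and $k=d$ gives
\[
\abs{S^{n-1}}^n=2^{n/2}\left(\frac{2\pi e}{n-1}\right)^{d/2}e^{\frac1{12}+O(1/n)},
\qquad
n^{d/2}\abs{S^d}=\sqrt2\left(\frac{2\pi e}{n-1}\right)^{d/2}e^{O(1/n^2)} .
\]
The common factor cancels in \eqref{exact}, which leaves \eqref{asymptotic}.
\end{proof}

\section{Comparison with the Original Estimate}

By \eqref{asymptotic}, the ratio $E_n/(n^{-1/2}2^{n/2})$ tends to infinity, so no constant $c_1$ makes \cite[Theorem 2.2]{ELM} true. This section explains the difference. It is not used in the proof above.

\subsection{The Missing Factor}

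The proof of \cite[Proposition 2.1]{ELM} reduces to evaluating
\[
K_n=\abs{S^{n-1}}\;2^n\sqrt n\;\E\abs{\det G_{n-1}},
\]
where $G_m$ denotes a standard Gaussian $m\times m$ matrix. By Gram--Schmidt, $\abs{\det G_m}$ is a product of independent chi variables with $1,\ldots,m$ degrees of freedom. Hence
\[
\E\abs{\det G_m}=\prod_{j=1}^m\frac{\sqrt2\,\Gamma\left(\frac{j+1}2\right)}{\Gamma\left(\frac j2\right)}=\frac{2^{m/2}\,\Gamma\left(\frac{m+1}2\right)}{\sqrt\pi}.
\]
The value inserted in \cite{ELM} is the one for $m=n-2$ instead of $m=n-1$, which loses a factor asymptotic to $\sqrt n$. The value used there for $\abs{S^{n-1}}$ also lacks a factor $\sqrt\pi$. The correct values give
\[
K_n=\sqrt{\pi n}\cdot\pi^{(n-2)/2}\,2^{(3n+1)/2},
\]
which is $\sqrt{\pi n}$ times the value in that proposition. The last expression for $E_n$ in \cite{ELM} before Stirling's formula is applied is
\[
\pi^{(n-2)/2}\,2^n\,\Gamma\left(\tfrac n2\right)^{-n}n^{-(n^2-n+1)/2}\,\Gamma\left(\tfrac{n^2-n+1}2\right).
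\]
Multiplying it by $\sqrt{\pi n}$ gives exactly \eqref{exact}.

\subsection{Numerical Values}

Formula \eqref{exact} gives $E_2=\pi$, $E_3=40/9$ and $E_{10}\approx49.59$. At $n=10$, the final estimate in \cite[Section 2]{ELM} is about $13.3$, while the experiments in \cite[Table 2]{ELM} report an average of $49.36$ real solutions for randomly sampled systems. That sample is not stated to be Gaussian, so its agreement with $E_{10}$ is only an informal check.

\section{Discussion}

The proof is short because the stacked matrix has more symmetry than the individual equations show. Its law is invariant under all rotations of $\R^{n^2}$, including those that mix different equations, so only the volume of $M$ matters.

The same argument covers $m\times n$ matrices $A_i$ and equations $\norm{A_ix}^2=c_i$ with $c_i>0$. Proposition \ref{crofton}, applied to $M=\prod_i\sqrt{c_i}\,S^{m-1}$ with $d=n(m-1)$, gives the average
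\[
\frac{2\,(c_1\cdots c_n)^{(m-1)/2}\,\abs{S^{m-1}}^n}{(c_1+\cdots+c_n)^{d/2}\,\abs{S^d}} .
\]
For $m=1$ this equals $2^n$, as it must, since the system then splits into $2^n$ linear systems. The matrices of an actual network are sparse and share coefficients. They lack this symmetry, and our result, like that of \cite{ELM}, concerns the Gaussian model only.

\end{document}
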